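# COMPUTING MATZKIN'S CONCAVITY-RESTRICTED LIKELIHOOD ESTIMATOR: TIGHT EXPONENTS UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a deterministic method, with bounds on its running time, for maximizing nonconcave criteria over concave functions. It applies with up to two regressors, or three when the function is linearly homogeneous, and needs no general position assumption. The criterion must treat observations with equal discrete outcomes symmetrically and satisfy a continuity condition, or be the profile likelihood of the binary threshold-crossing model.

For Matzkin's likelihood estimator of a cost function with $N$ observations and two or three prices, the method finds an exact global maximum in time $\exp(O(N^{2/3}\log N))$. With two prices it attains any fixed accuracy in the average log-likelihood in polynomial time, although exact maximization is NP-hard. Assuming the Exponential Time Hypothesis, we determine the best worst-case time exponent for this estimator for every fixed number $K\ge2$ of prices and every accuracy $N^{-a}$.

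## 1 Introduction

This paper studies how long it takes to compute nonparametric estimators that are restricted to be concave. Such estimators maximize a criterion over the values and subgradients of a concave function at $N$ points of $R^K$. In discrete choice models, the criterion often depends only on the order of the values. Examples are the likelihood estimator of Matzkin (1992), which builds on Cosslett (1983), and the rank correlation estimator of Matzkin (1991).

Matzkin (1999) proposed a random search for these problems. Her Theorems 1 and 2 treat continuous and step criteria, respectively. They state that the probability of being within $\varepsilon$ of the maximum tends to one with the number of draws. They give neither a rate nor a stopping rule with a guarantee. The second theorem also requires positive optimal subgradients, and that no $K+1$ observations lie on a hyperplane.

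We replace the limit statement by guarantees that hold after a bounded number of steps, and we drop both requirements. In exchange, we restrict the dimension and use a symmetry that estimation criteria ordinarily have. For Matzkin's leading example, the likelihood estimator of a cost function, the results cover every dimension. Define, for $a>0$,

$$e_2(a)=\min\{a/2,\,2/3\},\qquad e_3(a)=\max\{e_2(a),\,\min\{a,1/2\}\},\qquad e_K(a)=1\quad(K\ge4).\tag{1}$$

We show that the average log-likelihood can be maximized to within $N^{-a}$ in time $\exp(O(N^{e_K(a)}\log^5N))$. Under the Exponential Time Hypothesis (ETH), no algorithm has a smaller exponent than $e_K(a)$ in the worst case. For exact maximization the exponent is $2/3$ if $K\in\{2,3\}$, and $1$ if $K\ge4$.

We know of no earlier hardness result for this estimator, and of no running time bound better than enumeration. Related estimators have been computed by mixed integer programming, without subexponential guarantees; see Mukherjee, Patra, Johnson and Morita (2024) for quasiconvex regression. Shin and Todorov (2021) use the same tool for rank correlation with a linear index. The closest complexity results concern the choice of one convex set of maximum weight. Bautista-Santiago et al. (2011) solve that problem in the plane by dynamic programming. Abam, Lavasani and Pankratov (2022) prove that it is NP-hard in $R^3$ and hard to approximate in $R^4$. The likelihood involves many level sets, with unknown levels and unknown weights, and this makes it hard already in the plane.

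Several of our tools come from other work.

- Enumerating short separating polygons follows Marx and Pilipczuk (2015). Dementiev, Pribytkov and Sagunov (2026) apply this idea to three-dimensional polytopes.
- Shortening a separator by sampling, at the price of discarding a few objects, follows Adamaszek, Har-Peled and Wiese (2019) and Mustafa, Raman and Ray (2015).
- That a binary isotonic fit has at most $3N^{2/3}$ values is Lemma 1 of Dimitriadis et al. (2023); see also Rossellini et al. (2026). The grid on which we round probabilities appears in Kotłowski, Koolen and Malek (2016).
- Our lower bounds for $K\ge3$ place observations on faces of a polytope, as Abam et al. do. They use concavity of entropy in the manner of Cardinal, Fiorini and Joret (2008). Deriving limits on approximation schemes from short probabilistically checkable proofs is due to Marx (2007).

Section 2 states the problem. Section 3 presents the method and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

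## 2 The optimization problem

The problem is to maximize $L(h^1,\dots,h^N)$ over $h^i\in R$ and $T^i\in R^K$, subject to

$$h^i\le h^j+T^j\cdot(x^i-x^j),\qquad i,j=1,\dots,N,\tag{2}$$

and to further linear shape restrictions. An *$\varepsilon$-solution* is a feasible point at which $L$ is within $\varepsilon$ of its maximum $L^*$.

All data are rational, $K$ is fixed, and $N\ge2$. "In time $t$" means in at most $t$ times a fixed polynomial of the input length. We write $\log$ for the logarithm to base 2.

The following formulation covers the restrictions that we consider. A *model of dimension $d$* consists of points $u^1,\dots,u^N\in R^d$, positive numbers $r^1,\dots,r^N$, and two nonempty polytopes $Q_0\subset Q$ of affine functions on $R^d$. Each polytope is given by $O(N)$ linear inequalities on the $d+1$ coefficients. Put $\ell_i(f)=r^if(u^i)$. A vector $h$ is *feasible* if

$$h^i=\min_{f\in\Theta}\ell_i(f)\quad(i=1,\dots,N)\qquad\text{for some finite }\Theta\subset Q\text{ that meets }Q_0.\tag{3}$$

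Our algorithms return $\Theta$, from which the subgradients can be read.

### 2.1 Examples of restrictions and criteria

*Bounds.* Suppose that $\underline h\le h^i\le\bar h$, and that every $T^i$ must lie in a given bounded box containing $0$. This is a model of dimension $K$, with $u^i=x^i$ and $r^i=1$. Let $Q$ consist of the $f$ with gradient in the box, $f(x^i)\ge\underline h$ for all $i$, and $f(x^1)\le\bar h+\max|T\cdot(x^1-x^i)|$, the maximum being over $i$ and the box. Let $Q_0$ contain only the constant $\bar h$. A solution of (2) within the bounds gives (3), with $\Theta$ made of this constant and the functions $h^i+T^i\cdot(x-x^i)$. Conversely, the gradients of the minimizers in (3) satisfy (2) and the bounds.

*Cost functions.* Let the price vectors $x^1,\dots,x^N$ and a normalization point $x^{N+1}$ be strictly positive. Concavity, monotonicity and linear homogeneity give the restrictions

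$$h^i=T^i\cdot x^i\le T^j\cdot x^i,\qquad T^i\ge0\qquad(i,j=1,\dots,N+1),\qquad h^{N+1}=1.\tag{4}$$

This is a model of dimension $K-1$. Let $r^i$ be the sum of the coordinates of $x^i$, and let $u^i$ consist of the first $K-1$ coordinates of $x^i/r^i$. Linear functions of $x$ then correspond to affine functions of $u$. Since (4) implies $T^i\cdot x^i\le\max_kx^i_k/x^{N+1}_k$, all coordinates of all $T^i$ are below an explicit bound $\bar T$. Take $Q=\{T\in[0,\bar T]^K:T\cdot x^{N+1}\ge1\}$, and let $Q_0$ be the subset where $T\cdot x^{N+1}=1$.

*Criteria.* Each observation has an outcome $y^i$ in a fixed set of $q$ elements. We call $L$ *anonymous* if it is unchanged when coordinates with the same outcome are permuted. We use two distances, suited to continuous and to step criteria:

$$\rho_C(h,\tilde h)=\frac1N\sum_i|h^i-\tilde h^i|,\qquad \rho_S(h,\tilde h)=\frac1{N^2}\#\{(i,j):\operatorname{sign}(h^i-h^j)\ne\operatorname{sign}(\tilde h^i-\tilde h^j)\}.$$

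Least squares with bounded values is anonymous and Lipschitz in $\rho_C$. The rank correlation $N^{-2}\#\{(i,j):y^i>y^j,\ h^i>h^j\}$ is anonymous and 1-Lipschitz in $\rho_S$.

Our main criterion is the average profile log-likelihood of the threshold-crossing model. Here $y^i\in\{0,1\}$ and

$$L(h)=\max_F\ \frac1N\sum_i\big[y^i\ln F^i+(1-y^i)\ln(1-F^i)\big],\tag{5}$$

where $F\in[0,1]^N$ satisfies $F^i\le F^j$ whenever $h^i\le h^j$, and $0\ln0=0$. The algorithm of Ayer et al. (1955) evaluates (5). Since $\exp(NL(h))$ is a rational number with $O(N\log N)$ digits, values of $L$ can be compared exactly. We call the maximization of (5) subject to (4) the *cost function problem*.

### 2.2 Enumeration as a benchmark

The $N$ values have at most $N^N$ orderings, ties included. A linear program decides whether an ordering is compatible with (2) and any other linear restrictions. Hence any criterion that depends only on the ordering can be maximized exactly with $N^{O(N)}$ linear programs and evaluations, for every $K$. This elementary bound is the only one we offer in models of dimension above two. Section 4 shows that, under ETH, it is optimal for the cost function problem with $K\ge4$, up to the logarithm in the exponent.

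## 3 A deterministic search method

The method groups the values $h^i$ into a few intervals and records only how many observations with each outcome fall in each interval. It then finds the tables of counts that concave functions can produce.

### 3.1 Useful properties of the constraint set

A *window system* $W$ is a sequence of closed intervals $W_k=[a_k,b_k]$, $k=1,\dots,m$. Throughout, $m=O(N)$. The system is *separated* if $b_k<a_{k+1}$ for all $k<m$. A *labeling* assigns a window $k(i)$ to each observation. It is *realized* in $W$ if some feasible $h$ has $h^i\in W_{k(i)}$ for all $i$.

The *table* of a labeling, or of a partial labeling, counts the observations with each pair (label, outcome). There are at most $(N+1)^{qm}$ tables.

Two lemmas make the search finite.

**LEMMA 1:** *In a model of fixed dimension, one can list in time $N^{O(m)}$ a collection of $N^{O(m)}$ separated systems, each of polynomial bit length, with the following property. Every separated system of $m$ windows realizes the same labelings as some listed system whose single-point windows have the same indices.*

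Given $W$, consider the boundary equations of $Q$ and $Q_0$ and the equations $\ell_j(f)=a_k$. Let $V$ be the set of members of $Q$ that are the unique solution of some $d+1$ of these equations. Then $|V|=N^{O(1)}$.

**LEMMA 2:** *Every labeling realized in $W$ is realized by a vector (3) with $\Theta\subset V$.*

### 3.2 Splitting the concavity constraints

We first remove degeneracies. If $d=2$, let $u^{N+1},u^{N+2},u^{N+3}$ be the corners of a triangle with all the $u^i$ in its interior. Put $z^i=u^i+\tau(i,i^2)$ for $i\le N+3$. For all $\tau>0$ below a threshold of polynomial bit length, the new corners still enclose the other points, and

$$f(u^i)<f'(u^i)\ \Longrightarrow\ f(z^i)<f'(z^i)\qquad(f,f'\in V,\ i\le N).\tag{6}$$

The determinant that tests three of the $z^i$ for collinearity is quadratic in $\tau$, with nonzero leading coefficient. So one of $O(N^3)$ trial values of $\tau$ leaves no three points collinear. If $d=1$, we similarly choose distinct points $z^i=u^i+\tau i$ satisfying (6).

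For $f_0\in V\cap Q_0$, give observation $i$ the list

$$A_i=\{(f,k):f\in V,\ \ell_i(f)\in W_k,\ \ell_i(f)\le\ell_i(f_0)\}.$$

A *selection* on a set $I$ of observations is a choice of $(f_i,k_i)\in A_i$, $i\in I$, such that

$$f_i(z^i)\le f_j(z^i)\qquad(i,j\in I).\tag{7}$$

These inequalities link every pair of observations. On a line, it is enough to check neighbors. In the plane we separate them as follows.

Let $\Phi$ be the set of affine functions that agree, at each of some three of the $N+3$ points, with a member of $V$. The member may depend on the point. Then $|\Phi|=N^{O(1)}$. A *fence* for $I$ consists of:

1. a simple polygon whose vertices are corners or points $z^i$ with $i\in I$;
2. a function $g_p\in V$ for each vertex $p$, with $g_p(p)\le g_{p'}(p)$ for all vertices $p,p'$;
3. a function $\varphi_e\in\Phi$ for each edge $e$, with $\varphi_e(p)=g_p(p)$ at both endpoints $p$ of $e$.

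An affine function $f$ is *allowed* at a point $z$ off the polygon if, for all vertices $p$ and edges $e$,

$$f(p)\ge g_p(p),\qquad f(z)\le g_p(z),\qquad f(z)\le\varphi_e(z).\tag{8}$$

**LEMMA 3:** *If $f$ is allowed at $z$, $f'$ is allowed at $z'$, and the two points are on opposite sides of the fence, then $f(z)\le f'(z)$ and $f'(z')\le f(z')$.*

Once a fence is fixed, its two sides can therefore be searched independently.

### 3.3 Description of the algorithm

The inputs are a window system $W$ and a number $\delta\in[0,1]$, the fraction of observations that may be left unlabeled. Let $s(n)=C\min\{\sqrt n,\ \delta^{-1}\log^2N\}$, where $C$ is a sufficiently large constant and $0^{-1}=\infty$.

**(0)** Compute $V$ and the points $z^i$. For each $f_0\in V\cap Q_0$, form the lists $A_i$ and perform step (1) or (2).

**(1)** If $d=1$, scan the $z^i$ from left to right. Extend each stored selection by each member of the next list that satisfies (7) with the preceding observation. Keep one selection for each pair (last function, table).

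**(2)** If $d=2$, call the following procedure with $I=\{1,\dots,N\}$.

- **(2.1)** If $|I|\le3$, return all selections on subsets of $I$.
- **(2.2)** Otherwise, perform (2.3) and (2.4) for every fence that has at most $s(|I|)$ vertices and at most $3|I|/4$ points of $I$ strictly on each side.
- **(2.3)** Call the procedure on each side, with the lists reduced to the allowed functions.
- **(2.4)** Join each selection returned for the inside to each one returned for the outside. In all possible ways, either omit each vertex $p=z^i$, $i\in I$, or assign to it a pair $(g_p,k)\in A_i$.
- **(2.5)** Return the empty selection and one selection for each table found.

**(3)** Keep one resulting selection for each table. Output its labels and the feasible vector (3) with $\Theta=\{f_0\}\cup\{f_i\}$.

**LEMMA 4:** *Let $d\in\{1,2\}$. Each output vector lies in the assigned window at every labeled observation. Every labeling realized in $W$ has a restriction to at least $(1-\delta)N$ observations whose table is that of an output. The running time is $N^{O(m)}$ if $d=1$, and $N^{O(m+\min\{\sqrt N,\ \delta^{-1}\log^3N\})}$ if $d=2$.*

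### 3.4 Convergence properties of the algorithm

The first theorem is a finite-time counterpart of both theorems of Matzkin (1999). One list of candidates serves all anonymous criteria that are continuous in the chosen distance.

**THEOREM 1:** *Consider a model of dimension $d\in\{1,2\}$ with a fixed finite set of outcomes, and let $1/N\le\varepsilon\le1$. Let $\rho$ be $\rho_S$ or $\rho_C$. In the second case, assume that all feasible values lie in $[0,1]$. A deterministic algorithm lists $N^{O(1/\varepsilon)}$ feasible vectors, in time $N^{O(1/\varepsilon)}$ if $d=1$ and $N^{O(\varepsilon^{-1}\log^3N)}$ if $d=2$, such that the following holds. If $L$ is anonymous and $|L(h)-L(\tilde h)|\le\omega(\rho(h,\tilde h))$ for all $h,\tilde h$, with $\omega$ nondecreasing, then the best listed vector is within $\omega(\varepsilon)$ of the supremum of $L$ over the feasible set.*

The likelihood needs fewer windows, and it can be maximized exactly.

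**THEOREM 2:** *Let $L$ be the likelihood (5), in a model of dimension $d\in\{1,2\}$, and let $0\le\varepsilon\le1$. Put*

$$\mu=\min\{\varepsilon^{-1/2},\,N^{2/3}\},\qquad\nu=\min\{\varepsilon^{-1}\log^4N,\ N^{1/2}\}.$$

*A deterministic algorithm finds an $\varepsilon$-solution in time $N^{O(\mu)}$ if $d=1$, and in time $N^{O(\mu+\nu)}$ if $d=2$. In particular, the cost function problem with $K\in\{2,3\}$ can be solved exactly in time $\exp(O(N^{2/3}\log N))$.*

Both theorems permit repeated and collinear observations, and subgradients with zero coordinates.

## 4 Optimality of the running times

ETH asserts that, for some $c>0$, satisfiability of formulas with three literals per clause and $n$ variables cannot be decided in time $2^{cn}$. The next theorem applies to all algorithms.

**THEOREM 3:** *Consider the cost function problem with a fixed $K\ge2$.*

*(a) Finding an exact solution is NP-hard.*

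*(b) Under ETH, an exact solution cannot be found in time $\exp(o(N^{2/3}))$. If $K\ge4$, it cannot be found in time $\exp(o(N))$.*

*(c) Under ETH, for all $a,\eta>0$, an $N^{-a}$-solution cannot be found in time $\exp(O(N^{e_K(a)-\eta}))$. If $K\ge4$, the same holds for $\varepsilon_0$-solutions, where $\varepsilon_0>0$ is an absolute constant.*

Combining this with Theorem 2 and Section 2.2 gives the classification announced in the Introduction.

**COROLLARY:** *For fixed $K\ge2$ and $a>0$, an $N^{-a}$-solution of the cost function problem can be found in time $\exp(O(N^{e_K(a)}\log^5N))$. Under ETH, $e_K(a)$ cannot be replaced by a smaller number.*

The exponents reflect two separate difficulties. The first is to locate the jumps of the unknown distribution function. It contributes $\min\{a/2,2/3\}$. The second is to choose the concave function once the jumps are located. This takes polynomial time for additive weights when $K=2$, and it contributes $\min\{a,1/2\}$ when $K=3$. Thus, with three prices, the exponent stays at $1/2$ as the accuracy improves from $N^{-1/2}$ to $N^{-1}$, and then rises again.

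The reductions behind Theorem 3 are deterministic. If ETH is assumed also for randomized algorithms, parts (b) and (c) therefore apply to any random search that succeeds with probability at least $2/3$.

## 5 Conclusion

For models of dimension one or two, we have given deterministic finite-time guarantees for anonymous criteria with a modulus of continuity and for the threshold-crossing likelihood. For the likelihood estimator of a cost function, we have found the optimal time exponent, under ETH, in every dimension and at every inverse polynomial accuracy.

These are worst-case results. The hard data sets contain repeated price vectors and are not random samples from the model. We have not optimized constants, and we make no claim about practical speed. Logarithmic gaps remain in the exponents. In particular, we leave open whether a fixed accuracy can be attained in polynomial time with three prices.

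## 6 Appendix

**PROOF OF LEMMAS 1 AND 2:** Fix a system and a labeling, and let

$$P=\{f\in Q:\ell_j(f)\ge a_{k(j)}\text{ for all }j\}.$$

The labeling is realized if and only if

$$P\cap Q_0\ne\emptyset\quad\text{and}\quad P\cap\{f:\ell_i(f)\le b_{k(i)}\}\ne\emptyset\ \text{ for all }i.\tag{9}$$

Necessity holds because any $\Theta$ that realizes the labeling lies in $P$. For sufficiency, let $\Theta$ consist of a vertex of $P\cap Q_0$ and, for each $i$, a vertex of $P$ that minimizes $\ell_i$. These vertices belong to $V$, which proves Lemma 2.

Now regard $c=(a_1,b_1,\dots,a_m,b_m)$ as variable. Over all labelings, (9) involves only $N^{O(1)}$ halfspaces of $R^{d+1}$. Their normals do not depend on $c$, and their right-hand sides are affine in $c$. By Helly's theorem, the truth of (9) is determined by which subfamilies of at most $d+2$ halfspaces have a common point. By Fourier–Motzkin elimination, each such subfamily has a common point exactly when a bounded number of affine inequalities in $c$ hold.

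Collect the affine forms in these inequalities, together with all $b_k-a_k$ and $a_{k+1}-b_k$. There are $n=N^{O(1)}$ forms. Their signs determine the realized labelings, the single-point windows, and whether $c$ is a separated system. An arrangement of $n$ hyperplanes in $R^{2m}$ has at most $(2n+1)^{2m}$ faces, so there are $N^{O(m)}$ sign vectors. Enumerate them by adding one form at a time and testing its three possible signs by linear programming. This also gives a point of polynomial bit length for each sign vector. Retain the points that are separated systems. ∎

**PROOF OF LEMMA 3:** The segment from $z$ to $z'$ meets an edge $e$ at a point $w$ strictly between them. By (8), the affine function $f-\varphi_e$ is nonnegative at both endpoints of $e$, and hence at $w$. It is nonpositive at $z$. It is therefore nonnegative at $z'$, so $f(z')\ge\varphi_e(z')\ge f'(z')$. The other inequality is symmetric. ∎

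**PROOF OF LEMMA 4:** By (6), a selection on $I$ satisfies $\ell_i(f_i)\le\ell_i(f_j)$ for $i,j\in I$. Also $\ell_i(f_i)\le\ell_i(f_0)$. So the vector in step (3) has $h^i=\ell_i(f_i)\in W_{k_i}$ for $i\in I$.

Conversely, let a labeling be realized by $\Theta\subset V$, as in Lemma 2. Take $f_0\in\Theta\cap Q_0$, and let $f_i$ minimize $f(z^i)$ over $\Theta$. By (6), $f_i$ also minimizes $\ell_i$. Hence the pairs $(f_i,k(i))$ form a selection on all observations. It remains to analyze the search for selections.

*Dimension one.* Number the points increasingly, and suppose that (7) holds for neighbors. Then $f_i-f_{i+1}$ is nonpositive at $z^i$ and nonnegative at $z^{i+1}$. It is therefore nonpositive to the left of $z^i$ and nonnegative to the right of $z^{i+1}$. Chaining these inequalities gives (7) for all pairs. So step (1) finds exactly the tables of complete selections, in time $N^{O(m)}$.

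*Dimension two: validity and time.* Every union in (2.4) is a selection. Indeed, (7) holds for two vertices by the definition of a fence, and for a vertex and another point by (8). It holds for points on the same side by induction, and for points on opposite sides by Lemma 3. No other point lies on the polygon, since no three points are collinear.

A call on $n$ points makes $N^{O(s(n))}$ recursive calls and does $N^{O(m+s(n))}$ other work. Along a chain of calls, the sizes shrink by a factor of at least $4/3$. The values of $s$ along the chain thus sum to $O(\min\{\sqrt N,\delta^{-1}\log^3N\})$. This gives the time bound.

*Dimension two: completeness.* We use the following consequence of Miller (1986). Suppose that a plane triangulation with $v$ vertices has nonnegative weights on its vertices and faces, none exceeding a quarter of the total. Then some simple cycle with $O(\sqrt v)$ vertices has at most three quarters of the weight strictly on each side.

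Let $t(n)$ be the least integer $t\ge0$ with $(3/4)^tn\le3$, and let $H=\lceil\log_{4/3}N\rceil\ge t(N)$. We prove the following by induction on $n=|I|$, for arbitrary lists:

> For every selection on a set $I_0\subset I$, the procedure returns the table of a restriction that omits at most $t(n)\delta n/H$ members of $I_0$.

This is clear if $n\le3$ or $I_0=\emptyset$. Otherwise put $g=\min_{i\in I_0}f_i$. This function is concave, and $g(z^i)=f_i(z^i)$ for $i\in I_0$.

Given a nonempty $S\subset I$, lift the corners and the points of $S$ to the graph of $g$. By concavity, all lifted points lie on their upper convex hull. Triangulate each face of that hull, using all its points, and project to the plane. The result is a plane triangulation. For each bounded triangle, the affine function that interpolates $g$ at its vertices belongs to $\Phi$. It is at least $g$ at every vertex of the triangulation. Give weight one to each point of $S$, and weight each face by the number of points of $I$ in its interior.

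Whenever Miller's theorem applies, its cycle yields a fence. At a vertex $p=z^i$ with $i\in I_0$, take $g_p=f_i$. At any other vertex, take an $f_j$, $j\in I_0$, with $f_j(p)=g(p)$. Let $\varphi_e$ be the function of a bounded triangle adjacent to $e$. Call $i\in I$ *lost* if $g(z^i)>\varphi_e(z^i)$ for some edge $e$ of the fence. If $i\in I_0$ is neither lost nor a vertex of the fence, then $f_i$ is allowed at $z^i$, because $f_i\ge g$ and $g_p\ge g$ everywhere.

We have two choices of $S$. The choice $S=I$ gives a fence with $O(\sqrt n)$ vertices and no lost points.

For the second choice, suppose $\delta>0$ and let $0<\zeta\le1/4$. Consider the sets $\{i\in I:g(z^i)>\varphi(z^i)\}$, $\varphi\in\Phi$. Consider also the subsets of $I$ in the interiors of triangles spanned by the $N+3$ points. There are $N^{O(1)}$ sets in all. A sample of $j$ independent uniform draws misses a given set with more than $\zeta n$ elements with probability at most $e^{-\zeta j}$. So some $S$ of size $O(\zeta^{-1}\log N)$ meets all such sets.

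For this $S$, every face has weight at most $\zeta n$, and each $\varphi_e$ causes at most $\zeta n$ losses. The fence has at most $C_1(\zeta^{-1}\log N)^{1/2}$ vertices, for a constant $C_1\ge2$. Take

$$\zeta=\frac{\delta^2}{C_1^2H^2\log N}.$$

Then at most $\delta n/H$ points are lost, and the fence has $O(\delta^{-1}\log^2N)$ vertices.

If $C$ is large enough, step (2.2) examines one of these two fences. Remove the lost points, keep the assignments at the fence's vertices, and apply the induction hypothesis to both sides. The number omitted is at most $\delta n/H+(t(n)-1)\delta n/H$, as required. ∎

**PROOF OF THEOREM 1:** It is enough to show that every feasible $h$, after a permutation that preserves outcomes, is within distance $\varepsilon$ of a listed vector. If two partial labelings have the same table, such a permutation carries one to the other.

For $\rho_C$, take $m=\lceil2/\varepsilon\rceil$, $W_k=[(k-1)/m,k/m]$ and $\delta=\varepsilon/2$. By Lemma 4, a permutation of $h$ and some output share a window in at least $(1-\delta)N$ coordinates. Their distance is at most $1/m+\delta\le\varepsilon$.

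For $\rho_S$, run the algorithm with $\delta=\varepsilon/4$ on all systems from Lemma 1 with $m\le4/\varepsilon+1$. Given $h$, scan its distinct values in increasing order. Add each value to the current group if the group would then hold at most $\varepsilon N/2$ observations. Otherwise, start a new group. Each group consists of one value or holds at most $\varepsilon N/2$ observations. Any two consecutive groups hold more than $\varepsilon N/2$, so there are at most $4/\varepsilon+1$ groups. Their ranges form a separated system.

By Lemmas 1 and 4, a permutation of $h$ and some output have equal labels in at least $(1-\delta)N$ coordinates. Both systems are separated and have the same indices of single-point windows. The two vectors can therefore order a pair differently only in two cases. Either the pair involves one of the remaining coordinates, or it lies within a group of at most $\varepsilon N/2$ observations. There are at most $2\delta N^2+\varepsilon N^2/2=\varepsilon N^2$ such pairs.

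The time and list bounds follow from Lemmas 1 and 4. ∎

**PROOF OF THEOREM 2:** Let $h$ be optimal, and let $F$ attain the maximum in (5). On each level set of $F$, the value of $F$ is the mean of the $y^i$. Otherwise a small move of that value toward the mean would preserve the constraints and raise the likelihood.

*Exact solutions.* Level sets with at most $N^{1/3}$ observations have at most $2N^{2/3}$ possible means, and there are at most $N^{2/3}$ larger level sets. So $F$ takes $m\le3N^{2/3}$ values $p_1<\dots<p_m$. Label the observations by these values. The ranges of $h$ on the label classes form a separated system.

Run the algorithm with $\delta=0$ on all systems from Lemma 1 with at most $3N^{2/3}$ windows. Some output $\tilde h$ has a complete labeling $\tilde k$ with the same table. Its windows are separated, so $\tilde F^i=p_{\tilde k(i)}$ is admissible for $\tilde h$ in (5). Hence $L(\tilde h)\ge L(h)$, and the best output is optimal. The time is $N^{O(N^{2/3})}$. This settles the case $\varepsilon^{-1/2}\ge N^{2/3}$.

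*Approximate solutions.* In the remaining case, put

$$m_0=\lceil\pi\sqrt{2/\varepsilon}\,\rceil,\qquad\tau=\frac{\pi}{4m_0},\qquad\theta_k=(2k-1)\tau,\qquad p_k=\sin^2\theta_k\quad(k=1,\dots,m_0).$$

Round each value $p=\sin^2\theta$ of $F$, $\theta\in[0,\pi/2]$, to the $p_k$ with $\theta_k$ nearest to $\theta$, breaking ties downward. This rounding is monotone. Since $\sin2\theta_k\ge\sin2\tau\ge\tau$,

$$|p-p_k|=|\sin(\theta-\theta_k)\sin(\theta+\theta_k)|\le\tau(\sin2\theta_k+\tau)\le2\tau\sin2\theta_k.$$

The Bernoulli Kullback–Leibler divergence therefore satisfies

$$KL(p,p_k)\le\frac{(p-p_k)^2}{p_k(1-p_k)}\le16\tau^2\le\varepsilon/2.$$

Because $p$ is the mean outcome on its level set, rounding lowers the average log-likelihood by at most $\varepsilon/2$.

Label the observations by the rounded values that occur. Run the algorithm on all systems from Lemma 1 with at most $m_0$ windows, with $\delta=\varepsilon/(4\ln(2m_0))$. Some output $\tilde h$ reproduces the table of a restriction to at least $(1-\delta)N$ observations. Assign to each of its windows the corresponding rounded value. Extend this assignment to a nondecreasing function $G:R\to\{p_1,\dots,p_{m_0}\}$, and put $\tilde F^i=G(\tilde h^i)$.

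All terms of the log-likelihood are nonpositive, so the labeled observations contribute at least $L^*-\varepsilon/2$ to the average. Both $p_k$ and $1-p_k$ are at least $\sin^2\tau\ge(2m_0)^{-2}$. The other observations thus contribute at least $-2\delta\ln(2m_0)=-\varepsilon/2$. Hence $L(\tilde h)\ge L^*-\varepsilon$. Since $m_0=O(\mu)$ and $\delta^{-1}=O(\varepsilon^{-1}\log N)$, Lemmas 1 and 4 give the stated times. ∎

**Preliminaries for Theorem 3.** A *formula* will have $n$ clauses of three literals, with each variable occurring at most $\Delta$ times, for an absolute constant $\Delta$. Let $U$ be the least number of clauses violated by an assignment. We use two known facts.

(F1) Deciding whether $U=0$ is NP-hard. Under ETH it cannot be done in time $\exp(o(n))$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the usual linear-size reduction to bounded occurrences.

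(F2) There is $\gamma>0$ such that, under ETH, the cases $U=0$ and $U\ge\gamma n$ cannot be distinguished in time $\exp(O(n^{1-\eta}))$ for any $\eta>0$. Indeed, Dinur (2007) gives a polynomial-time reduction that creates a constant gap and increases size by a polylogarithmic factor. Papadimitriou and Yannakakis (1991) bound the occurrences, changing size and gap by constant factors.

**LEMMA 5:** *Let $(K,\alpha,\beta)$ be $(2,\frac32,2)$, $(3,2,1)$ or $(4,1,0)$. From a formula one can construct, in polynomial time, a cost function problem in $R^K$ with $O(n^\alpha)$ observations, and a number $\lambda$, such that*

$$L^*\ge\lambda\ \text{ if }U=0,\qquad L^*\le\lambda-cUn^{-1-\beta}\ \text{ if }U\ge1.$$

*Here $c>0$ is an absolute constant, and $\lambda$ can be evaluated to any inverse polynomial accuracy in polynomial time.*

**PROOF OF LEMMA 5:** The likelihood is invariant to scale. We may therefore ignore the normalization in (4), and let $h$ be any minimum of finitely many nonzero linear functions with nonnegative coefficients.

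***The case $K=2$.*** We encode a weighted feedback arc set problem. A feedback set is a set of arcs that meets every directed cycle.

*Step 1: the graph.* Take an edge for each variable, with its ends named by the two literals. Take a triangle for each clause, with its vertices named by the clause's literals. Join each triangle vertex to the end of a variable edge with the same name. Call the variable edges and the triangles *groups*, and set $\kappa_g=1$ and $\kappa_g=2$ for them, respectively.

A vertex cover has at least $\kappa_g$ vertices in group $g$. Call its total excess over these numbers its *surplus*. If $U=0$, there is a cover with surplus zero. Conversely, given a cover with surplus $s$, make one covered literal of each variable true. A violated clause has its whole triangle in the cover, or contains a variable with both literals in the cover. Hence $U\le\Delta s$.

Following Karp (1972), replace each vertex $v$ by a *vertex arc* $v'\to v''$, and each edge $uv$ by *edge arcs* $u''\to v'$ and $v''\to u'$. A set of vertex arcs is a feedback set exactly when it comes from a vertex cover. The digraph has $J=O(n)$ nodes and $M=O(n)$ arcs.

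*Step 2: the weights.* The number of distinct fractions in $[1/4,3/4]$ with denominator at most $B$ is of order $B^2$. Write each with a denominator in $(B/2,B]$, and split them into disjoint pairs $p<p'$ of consecutive fractions. Every gap $p'-p$ is at least $B^{-2}$. The gaps sum to at most $1/2$, so at least half of them are $O(B^{-2})$.

For a pair with denominators $b,b'$, define the pooled frequency $\bar p=(bp+b'p')/(b+b')$ and the *weight*

$$b\,KL(p,\bar p)+b'\,KL(p',\bar p).$$

This is within constant factors of $B(p'-p)^2$. So at least half of the pairs have weights of order $B^{-3}$. By the pigeonhole principle, a constant fraction of them have weights in one interval $[w,5w/4]$. Taking $B$ of order $\sqrt n$, we obtain $M$ such pairs, with $w$ of order $n^{-3/2}$. The weights are logarithms of rationals of polynomial length, so the pairs can be found and sorted in polynomial time.

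Distribute the pairs to the arcs in increasing order of weight: first to the vertex arcs, one group after another, and then to the edge arcs. Let $w^*$ be the least weight of a feedback set. An edge arc $u''\to v'$ in a feedback set can be replaced by $v'\to v''$ at no extra cost. So $w^*$ is the least weight of a vertex cover.

Let $w_g^-$ and $w_g^+$ be the extreme weights in group $g$, and put $w_0=\sum_g\kappa_gw_g^-$. The order of distribution gives $\sum_g(w_g^+-w_g^-)\le w/4$. Consequently,

$$w^*\le w_0+w/2\ \text{ if }U=0,\qquad w^*\ge w_0+w\max\{1,U/\Delta\}\ \text{ if }U\ge1.\tag{10}$$

*Step 3: the data.* Number the arcs so that $p_1<p_1'<p_2<\dots<p_M'$. Number the nodes $1,\dots,J$, and let $\xi_j=(j,1/j)$. If arc $e$ goes from $j$ to $j'$, place $b_e$ observations at $e\xi_j$, with a fraction $p_e$ of ones. Place $b_e'$ observations at $e\xi_{j'}$, with a fraction $p_e'$ of ones. Then $N\le2MB=O(n^{3/2})$. Let $\Sigma$ be the total log-likelihood when each of these $2M$ clusters is assigned its own frequency. We claim that

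$$NL^*=\Sigma-w^*.\tag{11}$$

For any $h$, the arcs with $h(\xi_j)\ge h(\xi_{j'})$ form a feedback set. For such an arc, homogeneity forces the first cluster to have at least as large a value of $F$ as the second. Since $p_e<p_e'$, the best such choice gives both the pooled frequency, and it loses exactly the weight of the arc. Thus $NL^*\le\Sigma-w^*$.

Conversely, order the nodes so that all arcs outside a cheapest feedback set go forward. Choose $t_j\in[1,1+\tau]$ strictly increasing along this order, where $0<\tau<\min\{1/M,1/(2J^2)\}$. Put

$$h(x)=\min_j\ t_j(x_1/j+jx_2)/2.$$

For $i\ne j$ we have $(i/j+j/i)/2\ge1+1/(2J^2)$, so $h(\xi_i)=t_i$. Both clusters of arc $e$ have values of $h$ in $[e,e+1)$. Give the clusters of forward arcs their own frequencies, and those of backward arcs their pooled frequency. This $F$ is nondecreasing in $h$ and loses at most $w^*$. This proves (11).

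Take $\lambda=(\Sigma-w_0-w/2)/N$. By (10), $L^*\ge\lambda$ if $U=0$. If $U\ge1$, then $\lambda-L^*\ge wU/(2\Delta N)\ge cUn^{-3}$.

***The cases $K=3$ and $K=4$.*** An *exact-one system* is a family of pairs and triples of Boolean variables, called constraints. A constraint is satisfied when exactly one of its members is true. Let $M$ be the number of constraints, and let $d_v\ge1$ be the number that contain $v$.

A *representation* of the system consists of strictly positive points $\xi_v\in R^K$ with the following property. For every constraint $\Gamma$, the points $\xi_v$, $v\in\Gamma$, are linearly independent, and some strictly positive vector $T^\Gamma$ satisfies

$$T^\Gamma\cdot\xi_v=1\ \ (v\in\Gamma),\qquad T^\Gamma\cdot\xi_v>1\ \ (v\notin\Gamma).$$

*Step 1: the data.* Given a representation, place $d_v$ observations with $y=1$ at $\xi_v$. Place one observation with $y=0$ at the centroid of each constraint. Then $N\le4M$. Put $\lambda=-2M\ln2/N$.

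Suppose the system has a solution. Let $t_v=1$ for true variables and $t_v=1+\tau$ for false ones. If $\tau>0$ is small, linear independence lets us perturb each $T^\Gamma$ so that $T^\Gamma\cdot\xi_v=t_v$ on $\Gamma$, while $T^\Gamma>0$ and $T^\Gamma\cdot\xi_v>t_v$ off $\Gamma$. The minimum of these linear functions equals $t_v$ at $\xi_v$ and is less than $1+\tau$ at every centroid. Take $F=1$ at the false variables and $F=1/2$ elsewhere. The true variables carry $M$ observations in total, so $L^*\ge\lambda$.

Now suppose that every assignment violates at least $U'$ constraints, and take any $h$ and admissible $F$. Let $\sigma(\Gamma)$ minimize $h(\xi_v)$ over $v\in\Gamma$. By concavity, the value of $F$ at the centroid of $\Gamma$ is at least its value at $\xi_{\sigma(\Gamma)}$. Let $j_v$ be the number of constraints with $\sigma(\Gamma)=v$. The total log-likelihood is at most

$$\sum_v\max_p\,[d_v\ln p+j_v\ln(1-p)]=-\sum_vd_v\psi(j_v/d_v),\qquad\psi(t)=(1+t)\ln(1+t)-t\ln t.$$

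The function $\psi$ is concave, with $\psi(0)=0$, $\psi(1)=2\ln2$ and $\psi(1/2)>\ln2+1/4$. Hence $\psi(t)\ge2t\ln2+\frac12\min\{t,1-t\}$ on $[0,1]$. Since $\sum_vj_v=M$, the total is at most

$$N\lambda-\tfrac12\sum_v\min\{j_v,d_v-j_v\}.$$

Make $v$ true when $j_v>d_v/2$. The last sum counts the incidences $v\in\Gamma$ at which the truth of $v$ differs from the truth of "$\sigma(\Gamma)=v$". Every violated constraint has such an incidence. Therefore

$$L^*\le\lambda-U'/(2N).\tag{12}$$

*Step 2: from formulas to systems.* We use the standard reduction to the exact-one problem of Schaefer (1978). A clause $l_1\vee l_2\vee l_3$ is true exactly when four new variables can be set so that each of

$$(\neg l_1,s_1,s_2),\qquad(l_2,s_2,s_3),\qquad(\neg l_3,s_3,s_4)$$

has exactly one true entry. Replace every entry by a new variable, connected to the underlying variable by a *wire*. The wire is one pair for a negated entry, and a path of two pairs otherwise. The resulting system has $O(n)$ constraints, and its triples are disjoint. It is solvable if $U=0$, and every assignment violates at least $U$ constraints.

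*Step 3: a representation in $R^4$.* Give the variables distinct, equally spaced rational positions $t_v\in(0,1/4)$, with the members of each triple consecutive. Let

$$\xi_v=(1+t_v^4-t_v-t_v^2-t_v^3,\ t_v,\ t_v^2,\ t_v^3).$$

These points are positive, and any three are linearly independent by the Vandermonde determinant. For a pair at positions $a,b$, let $P_\Gamma(t)=(t-a)^2(t-b)^2$. For a triple at $a<b<b'$, let $P_\Gamma(t)=(t-a)(t-b)(t-b')^2$. Then $P_\Gamma$ vanishes on $\Gamma$ and is positive at all other positions.

Write $P_\Gamma=t^4+c_3t^3+c_2t^2+c_1t+c_0$. Its roots lie in $(0,1/4)$, so all $|c_i|<1$. The positive vector

$$T^\Gamma=(1,\,1+c_1,\,1+c_2,\,1+c_3)/(1-c_0)$$

satisfies $T^\Gamma\cdot\xi_v=1+P_\Gamma(t_v)/(1-c_0)$. This is a representation. Since $N=O(n)$, Step 1 proves the case $K=4$.

*Step 4: making the system planar.* Draw the triples as small disjoint triangles. Draw the wires as simple curves outside them, with $O(n^2)$ crossings, each involving two wires. We remove the crossings with the classical crossover built from three parity gates (McColl, 1981).

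The triples $\{a,p_1,p_2\}$, $\{b,p_2,p_3\}$, $\{o,p_3,p_1\}$, with new variables $p_i$, can be satisfied exactly when $a+b+o$ is odd. They can be drawn inside the triangle $abo$, touching its boundary only at the corners. Replace each crossing by a small square with corners $a,b,a',b'$, in cyclic order, and center $o$. Put one such parity gadget in each of the triangles $abo$, $ba'o$ and $b'ao$. The three gadgets can be satisfied exactly when $a'=a$ and $b'=b$. Make each remaining piece of wire a path of two pairs, except for one piece of each negating wire, which becomes a single pair.

The new system has $O(n^2)$ constraints and is solvable if $U=0$. Each constraint serves at most two clauses, so every assignment violates at least $U/2$ constraints. Two constraints share at most one variable. The pairs are edges, and the triples bound faces, of a simple plane graph.

*Step 5: a representation in $R^3$.* Add edges to obtain a maximal plane graph. The triples remain faces. A maximal planar graph with at least four vertices can be realized in polynomial time as the graph of a convex polytope in $R^3$, with integer coordinates of polynomial length (Das and Goodrich, 1997; Ribó Mor, Rote and Schulz, 2011). Let $\pi_v$ be the vertices of this polytope. Each constraint is the vertex set of an edge or a facet.

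Adjacent facets share two vertices, so some facet $E$ is not a constraint. Move the origin to a rational point just beyond $E$ and strictly on the inner side of all other facets. The plane of $E$ gives a linear function $A$ with $A\ge1$ on the polytope. Each constraint $\Gamma$ lies in a facet other than $E$. Tilting that facet's plane slightly, if necessary, gives a linear function $S^\Gamma$ that equals $1$ on $\Gamma$ and is less than $1$ at all other vertices. The vertices of $\Gamma$ are affinely independent and lie in a plane that misses the origin, so they are linearly independent.

Choose as a basis the corners of a large triangle in the plane $A=1$ whose interior contains all $\pi_v/A(\pi_v)$. In this basis every $\pi_v$ is strictly positive, and $A$ is the sum of the coordinates. For a large $\Lambda>1$, put

$$\xi_v=\frac{\pi_v}{\Lambda A(\pi_v)-1},\qquad T^\Gamma=\Lambda A-S^\Gamma.$$

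Then $T^\Gamma$ is strictly positive, and

$$T^\Gamma\cdot\xi_v=1+\frac{1-S^\Gamma(\pi_v)}{\Lambda A(\pi_v)-1}.$$

This is a representation. All the choices can be made by linear programming, with numbers of polynomial length. Now (12), with $U'=U/2$ and $N=O(n^2)$, proves the case $K=3$. ∎

**PROOF OF THEOREM 3:** Repeating the last coordinate of every price vector does not change the attainable orderings. So each construction in Lemma 5 is also available in all higher dimensions.

An exact solution decides whether $U=0$. With $N=O(n^{3/2})$ for $K\ge2$, and $N=O(n)$ for $K\ge4$, parts (a) and (b) follow from (F1).

For (c), take an available construction with parameters $(\alpha,\beta)$, and let $e=\min\{1/\alpha,a/\beta\}$, where $a/0=\infty$. Repeating all observations equally often leaves $L$ unchanged. We can therefore arrange that

$$C_2n^{1/e}\le N\le2C_2n^{1/e}$$

for any sufficiently large constant $C_2$. For large $C_2$,

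$$N^{-a}\le C_2^{-a}n^{-\beta}\le\tfrac12c\gamma n^{-\beta}.$$

By Lemma 5, an $N^{-a}$-solution then distinguishes $U=0$ from $U\ge\gamma n$. A running time $\exp(O(N^{e-\eta}))$, with $0<\eta<e$, would be $\exp(O(n^{1-\eta/e}))$, contrary to (F2).

The three constructions give $e=\min\{2/3,a/2\}$, $e=\min\{1/2,a\}$ and $e=1$. The largest value available in dimension $K$ is $e_K(a)$. When $\beta=0$, the constant accuracy $\varepsilon_0=c\gamma/2$ suffices for the same argument. ∎
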